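# A Short Proof of the Guarantees for Jensen-Shannon Grouping of Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lange and Buhmann showed that an ε-approximate pairwise Jensen-Shannon (JS) clustering of equally weighted histograms also approximates the hard clustering Information Bottleneck (IB). Their bound has a factor 2ε and an additive term that depends on the clustering found. We write the difference of the two normalized costs as one expected logarithm and bound it on each side by Jensen's inequality. This proves their theorem in a few lines and lowers the factor to ε. For a fixed number of clusters and in exact arithmetic, we also give self-contained proofs of their approximation scheme and their kernel PCA 2-approximation for the pairwise cost, using one enumeration procedure for both.

## 1 Introduction

Suppose that $n$ objects of equal weight are described by normalized histograms $\mathbf p_1,\dots,\mathbf p_n$ on a finite set $\mathcal Y$. They are to be grouped by a map $C:[n]\to[k]$, where $[n]=\{1,\dots,n\}$ and $k\le n$. The *Histogram Clustering Model (HCM)* [16], the hard clustering limit of the *Information Bottleneck (IB)* [17], charges each histogram its Kullback-Leibler (KL) divergence from the mean of its cluster. *Pairwise clustering* with the *Jensen-Shannon (JS)* divergence instead compares the members of a cluster with each other.

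Lange and Buhmann [13] obtained two results on these costs, whose numbering we keep. By their Theorem 2, the pairwise cost has, for fixed $k$, a *polynomial time approximation scheme (PTAS)* and a 2-approximation based on kernel PCA (kPCA). Their main result for the IB, Theorem 3, turns any approximation of the pairwise cost into a bound on the HCM cost with an additive error. Its proof passes through a third cost function, uses the joint convexity of the JS divergence [4], and appeals three times to inequalities of Topsøe [18]. We know of no other proof. Later work gives guarantees of a different kind, such as a multiplicative $O(\log n)$ approximation of the HCM cost [5].

Our proof of Theorem 3 subtracts one cost from the other before estimating anything. It needs neither the third cost function nor the cited inequalities, and it halves the factor. The whole argument is eqs. (12)–(16) in sec. 3, and it can be read independently of the embedding and the algorithms.

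We prove Theorem 2 as well, so that no part of the guarantee rests on a citation. Here the ingredients are known: an integral representation of the JS divergence (sec. 2), the sampling identity of [11], and a spectral estimate in the manner of [6, 7]. Combined as in sec. 3, they replace both the $k$-means scheme [15] and the enumeration of Voronoi partitions invoked in [13]. An example in sec. 4 shows that the coefficient of the additive term cannot be lowered uniformly in $k$.

## 2 The Jensen-Shannon Kernel as an Integral

Logarithms are natural. Let $d_{\rm KL}(\mathbf p\|\mathbf q)=\sum_{y:\,p(y)>0}p(y)\log\frac{p(y)}{q(y)}$, which is non-negative by Jensen's inequality. With $\mathbf m=\frac12(\mathbf p+\mathbf q)$, $F(a)=a\log a$ and $F(0)=0$, the JS divergence is

$$
\begin{aligned}
d_{\rm JS}(\mathbf p\|\mathbf q)&:=\tfrac12d_{\rm KL}(\mathbf p\|\mathbf m)+\tfrac12d_{\rm KL}(\mathbf q\|\mathbf m)\\
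&=\tfrac14\sum_{y}\big[F(2p(y))+F(2q(y))-2F(p(y)+q(y))\big].
\end{aligned}\tag{1}
$$

It is known to be a squared Hilbert space distance [9]. We verify this by an integral of a familiar type (cf. [2, 3] and prop. 5.16 in [14]).

**Definition 1.** *For $a\ge0$ and $t>0$ let $f_a(t):=\int_0^ae^{-ut}\,du$. The feature map is $\phi(\mathbf p):=\frac12(f_{p(y)})_{y\in\mathcal Y}$.*

For $0\le a\le b$, integrating over $t$ first (the integrand is positive) and using $F''(u)=1/u$ gives

$$
\int_0^\infty(f_b-f_a)^2\,dt=\int_a^b\!\!\int_a^b\frac{du\,dv}{u+v}=F(2a)+F(2b)-2F(a+b).\tag{2}
$$

The case $a=0$ shows that $f_b\in L^2(0,\infty)$. Comparison with (1) yields $\|\phi(\mathbf p)-\phi(\mathbf q)\|^2=d_{\rm JS}(\mathbf p\|\mathbf q)$.

Now let $D_{ij}=d_{\rm JS}(\mathbf p_i\|\mathbf p_j)$, let $\mathbf e$ be the all-ones vector, and put $\mathbf Q=\mathbf I-\frac1n\mathbf e\mathbf e^\top$. Expanding the squared distances shows that $\mathbf K=-\frac12\mathbf Q\mathbf D\mathbf Q$ is the Gram matrix of the centered features. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be its eigenvalues, with orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_n$. The points

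$$
\mathbf x_i:=\big(\sqrt{\lambda_r}\,u_r(i)\big)_{r\in[n]}\in\mathbb R^n\tag{3}
$$

also have Gram matrix $\mathbf K$, so $\|\mathbf x_i-\mathbf x_j\|^2=D_{ij}$. Their first $k$ coordinates form the *$k$-dimensional kPCA embedding*.

## 3 Guarantees for Pairwise Clustering with the JS-Kernel

Write $S_\nu=C^{-1}(\nu)$ and $n_\nu=|S_\nu|$. Empty clusters are allowed and are omitted from all sums. The pairwise cost is

$$
h^{\rm pw}(C):=\sum_\nu\frac1{2n_\nu}\sum_{i,j\in S_\nu}D_{ij}.\tag{4}
$$

For $\epsilon\ge1$, a clustering is *$\epsilon$-approximate* for a cost if its value is at most $\epsilon$ times the minimum over all maps $[n]\to[k]$.

**Approximation by Enumeration:** Consider points $\mathbf x_i$ in any Euclidean space. Let $S$ be a cluster with mean $\mathbf z_S$, and put $V(S)=\sum_{i\in S}\|\mathbf x_i-\mathbf z_S\|^2$. For every $\mathbf z$,

$$
\sum_{i\in S}\|\mathbf x_i-\mathbf z\|^2=V(S)+|S|\,\|\mathbf z-\mathbf z_S\|^2.\tag{5}
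$$

Following [11], take for $\mathbf z$ the average of $s$ independent uniform draws from the points of $S$. Then $\mathbb E\|\mathbf z-\mathbf z_S\|^2=V(S)/(s|S|)$, so

$$
\mathbb E\sum_{i\in S}\|\mathbf x_i-\mathbf z\|^2=\Big(1+\frac1s\Big)V(S).\tag{6}
$$

For the points (3), the case $s=1$ says that $h^{\rm pw}(C)$ equals the $k$-means cost $\sum_\nu V(S_\nu)$.

General $s$ leads to a procedure $A_s$ based on a standard set of candidate centers (see e.g. [10]). It runs through all $n^{ks}$ choices of $k$ tuples of $s$ points, with repetitions allowed. For each choice, it assigns every point to the nearest of the $k$ tuple averages. It returns the clustering of least $k$-means cost among those found.

To analyze $A_s$, fix an optimal clustering. By (6), each of its clusters $S$ contains a tuple whose average serves $S$ at cost at most $(1+1/s)V(S)$. One of the choices examined contains all these tuples. Moving points to their nearest center does not raise the cost. By (5), neither does replacing the centers by the new cluster means. Hence $A_s$ is $(1+1/s)$-approximate.

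On the points (3), the procedure needs only $\mathbf D$. Indeed, the squared distance from $\mathbf x_i$ to the average of $\mathbf x_{j_1},\dots,\mathbf x_{j_s}$ is $\frac1s\sum_aD_{ij_a}-\frac1{2s^2}\sum_{a,b}D_{j_aj_b}$. For fixed $k$ and $s$, each choice thus takes $O(n^2)$ operations, including the evaluation of (4). For points given in $\mathbb R^k$, it takes $O(n)$.

**Approximation after kPCA:** Solving $k$-means exactly on the top $k$ principal components loses at most a factor 2 [7]. Comparing eigenvalues as in [6, 8], we show that for centered data $A_k$ can replace the exact solver.

Let $\mathbf P_C$ be the orthogonal projection onto the vectors in $\mathbb R^n$ that sum to zero and are constant on each cluster. Its rank is at most $k-1$. Therefore the numbers $w_r(C):=\|\mathbf P_C\mathbf u_r\|^2$ lie in $[0,1]$ and sum to at most $k-1$. If $\lambda_r>0$, then $\mathbf u_r$ sums to zero because $\mathbf K\mathbf e=0$, so averaging $\mathbf u_r$ within clusters gives $\mathbf P_C\mathbf u_r$. Coordinate $r$ of (3) thus contributes $\lambda_r\|\mathbf u_r-\mathbf P_C\mathbf u_r\|^2$ to the $k$-means cost. Writing $h^{\rm pca}$ for that cost on the first $k$ coordinates, we get

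$$
h^{\rm pw}(C)=\sum_{r\le n}\lambda_r\big(1-w_r(C)\big),\qquad h^{\rm pca}(C)=\sum_{r\le k}\lambda_r\big(1-w_r(C)\big).\tag{7}
$$

Let $C^\circ$ minimize $h^{\rm pw}$, and put $w_r=w_r(C^\circ)$ and $\sigma=\sum_{r>k}w_r$. Then $\sigma\le k-1$ and $\sum_{r\le k}(1-w_r)\ge1+\sigma$, whence

$$
\sum_{r>k}\lambda_rw_r\le\lambda_k\sigma\le\Big(1-\frac1k\Big)\lambda_k(1+\sigma)\le\Big(1-\frac1k\Big)h^{\rm pca}(C^\circ).\tag{8}
$$

Any $C$ that is $(1+1/k)$-approximate for $h^{\rm pca}$ therefore satisfies

$$
\begin{aligned}
h^{\rm pw}(C)&\le\Big(1+\frac1k\Big)h^{\rm pca}(C^\circ)+\sum_{r>k}\lambda_r\\
&\le2h^{\rm pca}(C^\circ)+\sum_{r>k}\lambda_r(1-w_r)\;\le\;2h^{\rm pw}(C^\circ).
\end{aligned}\tag{9}
$$

Counting exact arithmetic operations, and treating the eigen-decomposition as exact as in [13], we have proved:

**Theorem 2.** *Fix $k$, and let a matrix $\mathbf D$ of pairwise JS divergences be given. For each fixed integer $s\ge1$, the procedure $A_s$ finds a $(1+1/s)$-approximate clustering for $h^{\rm pw}$ in $O(n^{ks+2})$ operations, so $h^{\rm pw}$ has a PTAS. Given the $k$-dimensional kPCA embedding, $A_k$ finds a 2-approximate clustering for $h^{\rm pw}$ in $O(n^{k^2+1})$ operations.*

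**Transfer to the Information Bottleneck:** From here on, $k$ is arbitrary. With the cluster means $\mathbf q_\nu=\frac1{n_\nu}\sum_{i\in S_\nu}\mathbf p_i$, the HCM cost and the additive term of [13] are

$$
h^{\rm hcm}(C):=\frac1n\sum_{i\in[n]}d_{\rm KL}(\mathbf p_i\|\mathbf q_{C(i)}),\tag{10}
$$

$$
\bar\gamma(C):=\max_{i,\,y:\;q_{C(i)}(y)>0}\ \log\left[\frac12\Big(1+\frac{p_i(y)}{q_{C(i)}(y)}\Big)\right].\tag{11}
$$

Fix any $C$, and draw $i$ uniformly from $[n]$. Given $i$, draw independently an object $j$ uniformly from the cluster of $i$ and a symbol $y$ from $\mathbf p_i$. Put $\mathbf q=\mathbf q_{C(i)}$ and $\mathbf m=\frac12(\mathbf p_i+\mathbf p_j)$. Almost surely $p_i(y)$ is positive, and hence so are $m(y)$ and $q(y)$.

Each ordered pair in $S_\nu$ has probability $1/(nn_\nu)$, so $\frac2nh^{\rm pw}(C)=\mathbb E\,d_{\rm JS}(\mathbf p_i\|\mathbf p_j)$. Exchanging $i$ and $j$ preserves their joint law and leaves $\mathbf m$ and $\mathbf q$ unchanged. The two KL terms in (1) therefore have the same expectation, and

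$$
h^{\rm hcm}(C)=\mathbb E\log\frac{p_i(y)}{q(y)},\qquad\frac2nh^{\rm pw}(C)=\mathbb E\log\frac{p_i(y)}{m(y)}.\tag{12}
$$

Subtracting,

$$
\Delta(C):=h^{\rm hcm}(C)-\frac2nh^{\rm pw}(C)=\mathbb E\log\frac{m(y)}{q(y)}.\tag{13}
$$

For a **lower bound**, average over $y$ first. By the same exchange, (13) is unchanged if $y$ is drawn from $\mathbf p_j$, and hence also if it is drawn from $\mathbf m$. Thus

$$
\Delta(C)=\mathbb E\,d_{\rm KL}(\mathbf m\|\mathbf q)\ge0.\tag{14}
$$

For an **upper bound**, average (13) over $j$ first. Given $i$ and $y$, the mean of $m(y)$ is $\frac12(p_i(y)+q(y))$. Since the logarithm is concave,

$$
\Delta(C)\le\mathbb E\log\frac{p_i(y)+q(y)}{2q(y)}\le\bar\gamma(C).\tag{15}
$$

Finally, let $C$ be $\epsilon$-approximate for $h^{\rm pw}$, and let $C^*$ minimize $h^{\rm hcm}$. Applying (15) to $C$ and (14) to $C^*$ gives

$$
h^{\rm hcm}(C)-\bar\gamma(C)\le\frac2nh^{\rm pw}(C)\le\epsilon\,\frac2nh^{\rm pw}(C^*)\le\epsilon\,h^{\rm hcm}(C^*).\tag{16}
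$$

This completes the proof of the main result.

**Theorem 3.** *Let $\mathbf p_1,\dots,\mathbf p_n$ be equally weighted distributions on a finite set, and let $C^*:[n]\to[k]$ minimize $h^{\rm hcm}$. Every $C:[n]\to[k]$ that is $\epsilon$-approximate for $h^{\rm pw}$ satisfies*

$$
h^{\rm hcm}(C)\le\epsilon\,h^{\rm hcm}(C^*)+\bar\gamma(C).
$$

Since $h^{\rm hcm}\ge0$, the bound $2\epsilon\,h^{\rm hcm}(C^*)+\bar\gamma$ of [13] follows.

The equality in (14) is an instance of the classical compensation identity (cf. [18]), which is also familiar as the decomposition of Bregman information [1]. The expression in (11) goes back to thm. 4 in [18], which [13] applies to a histogram and its cluster mean. Bounding the difference (13) directly is what removes the intermediate cost and the factor 2.

## 4 An Example for the Additive Term

Let $n=\ell k$ for an integer $\ell\ge2$, and let the $\mathbf p_i$ be point masses on $n$ distinct symbols. Then $D_{ij}=\log2$ for $i\ne j$, so a clustering with $k'$ non-empty clusters has pairwise cost $\frac12(n-k')\log2$. Every clustering that uses all $k$ clusters is therefore optimal for $h^{\rm pw}$. On the other hand,

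$$
h^{\rm hcm}(C)=\frac1n\sum_\nu n_\nu\log n_\nu,\qquad\bar\gamma(C)=\log\frac{1+\max_\nu n_\nu}2.\tag{17}
$$

By convexity, $C^*$ has clusters of equal size, and $h^{\rm hcm}(C^*)=\log\ell$. Let $C$ consist of $k-1$ singletons and one cluster of size $N=n-k+1$. Then $h^{\rm hcm}(C)=\frac Nn\log N$ and $\bar\gamma(C)=\log\frac{1+N}2$.

**The Coefficient:** For any constant $c$ and fixed $\ell$,

$$
\frac{h^{\rm hcm}(C)-c\,h^{\rm hcm}(C^*)}{\bar\gamma(C)}\longrightarrow1-\frac1\ell\qquad(k\to\infty).
$$

As $\ell$ is arbitrary, no absolute constant below 1 can multiply $\bar\gamma(C)$ in Theorem 3. This holds even for $\epsilon=1$ and with a larger constant in front of $h^{\rm hcm}(C^*)$.

**The Dependence on the Clustering:** In [13], $\bar\gamma$ is written without an argument. The derivation there (its eq. (13)) evaluates it at the clustering whose cost is being bounded, as we do. It cannot be evaluated at $C^*$ instead: for $\ell=2$ and $k=35$,

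$$
h^{\rm hcm}(C)=\tfrac{36}{70}\log36>\log6=2h^{\rm hcm}(C^*)+\bar\gamma(C^*).
$$

## 5 Conclusions

For equally weighted histograms, the HCM cost exceeds the normalized pairwise JS cost by exactly the expected KL divergence from the midpoint of two members of a cluster to the cluster mean. This excess lies between $0$ and $\bar\gamma(C)$, which gives the IB guarantee of [13] with $\epsilon$ in place of $2\epsilon$. For fixed $k$, enumerating averages of short tuples supplies both the PTAS and the kPCA 2-approximation to which the guarantee can be applied.
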